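# A short justification of the algorithm DIIPS for convex SIP problems with polyhedral index sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The algorithm DIIPS of Kostyukova and Tchemisova determines the immobile indices of a convex Semi-Infinite Programming (SIP) problem and their immobility orders, starting from a feasible point with finitely many active indices. We give a short, self-contained proof that it is finite and correct. The assumptions are the original ones: the feasible set is nonempty, the index set is a bounded polyhedron, the constraint function is twice continuously differentiable in the index, and no immobility order exceeds one. The proof uses a single relative interior point of the feasible set and treats linear and convex constraints alike. It also shows that the second-order constraints can be deleted from the auxiliary problems of the algorithm, which leaves finitely many constraints. Under the same assumptions, the method gives a short proof of the associated optimality criterion.

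**KEYWORDS**

Semi-Infinite Programming (SIP), immobile index, immobility order, relative interior, quadratic growth, constraint qualification.

**AMS CLASSIFICATION**

90C25, 90C34, 90C46

## 1. Introduction

In Semi-Infinite Programming (SIP), finitely many variables are subject to an infinite family of constraints. Optimality conditions for convex SIP problems are usually obtained under the Slater condition (see Bonnans and Shapiro (2000), Hettich and Kortanek (1993)). When it fails, one needs to know the *immobile indices*, whose constraints are active at every feasible point, and the orders to which the constraint function vanishes there.

For finite convex programs, such constraints are found by the iterative procedure of Abrams and Kerzner (1978). The conic counterpart is facial reduction (Borwein and Wolkowicz (1981)). For bounded polyhedral index sets and immobility orders at most one, Kostyukova and Tchemisova (2014) obtained an optimality criterion that needs no constraint qualification (CQ). Kostyukova and Tchemisova (2019), cited below as [KT], described the algorithm DIIPS, which computes the data of that criterion. A finite algorithm for problems with polyhedral index sets also appears in Kulahina (2014), of which we have seen only the abstract.

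The main result of [KT] is that DIIPS is finite and correct. Its proof is written out for constraints linear in the decision variable, and it uses a finiteness result and a Helly-type proposition from Kostyukova and Tchemisova (2014, 2012). For convex constraints, the reader is referred to four further lemmas in Kostyukova and Tchemisova (2015).

In this paper we prove that result directly for convex constraints, under the same assumptions (Assumption 2.3) and without any of those auxiliary results. The proof consists of Lemmas 3.1 and 3.2 and Section 4.3, and it rests on two observations.

- At a relative interior point of the feasible set, the constraint function lies below a positive multiple of the constraint function at any other feasible point. This one point therefore exhibits all immobile indices and all their orders, which replaces the finiteness result and the Helly-type argument.
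- We add up the constraint *functions* of the points found by the algorithm, and pass to a convex combination of the *points* only at the end. One use of Jensen's inequality then covers the convex case, and the convexity of the auxiliary problems is never needed.

The proof also shows that the possibly infinite families of second-order constraints in DIIPS can be dropped. Separately, in Section 4.4, we reprove the optimality criterion.

Several ingredients are borrowed. The plan of combining the points produced at the last iteration with a feasible point is from [KT]. Lemma 3.1 is the standard second-order sufficient condition. Relative interior points are a familiar tool in facial reduction (Drusvyatskiy and Wolkowicz (2017)). In the conic setting, Lourenço et al. (2018) likewise drop the nonpolyhedral constraints and restore them by a convex combination with a suitable feasible point. The use of Helly's theorem in Section 4.4 follows Ben-Tal et al. (1979) and Borwein (1981).

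## 2. Immobile indices and immobility orders

We study the problem

$$(P):\quad \min_{x\in\mathbb R^n} c(x)\quad\text{s.t.}\quad f(x,t)\le 0\ \ \forall t\in T=\{t\in\mathbb R^s: h_k^Tt\le\Delta h_k,\ k\in K\},$$

where $K$ is finite, $T\neq\emptyset$, and the functions $c$ and $f(\cdot,t)$, $t\in T$, are convex on $\mathbb R^n$. Write $f_x:=f(x,\cdot)$. As is implicit in [KT], each $f_x$ is twice continuously differentiable on a neighborhood of $T$. The symbols $\nabla$ and $\nabla^2$ always refer to the variable $t$.

Let $X$ be the feasible set of (P), which is convex, and put $T_a(x):=\{t\in T:f_x(t)=0\}$. The cone of feasible directions at $t\in T$ is

$$L(t):=\{l\in\mathbb R^s: h_k^Tl\le0\text{ for all }k\in K\text{ with }h_k^Tt=\Delta h_k\}.$$

It is closed and contains $T-t$. If $l\in L(t)$, then $t+\alpha l\in T$ for all small $\alpha\ge0$.

**Definition 2.1.** The set of *immobile indices* is $T^*:=\{t\in T: f_x(t)=0\ \ \forall x\in X\}$.

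**Definition 2.2.** Let $t\in T^*$ and $l\in L(t)\setminus\{0\}$. The *immobility order* $q(t,l)$ equals $q$ if the derivatives of $\alpha\mapsto f_x(t+\alpha l)$ at $\alpha=+0$ of orders $0,\dots,q$ vanish for all $x\in X$, while that of order $q+1$ is nonzero for some $x\in X$.

The following is Assumption 4.1 of [KT].

**Assumption 2.3.** The set $X$ is nonempty, $T$ is bounded, and $q(t,l)\le1$ for all $t\in T^*$ and $l\in L(t)\setminus\{0\}$.

Convexity of $f$ enters through Jensen's inequality: for every convex combination of points $x_\nu\in\mathbb R^n$,

$$f_{\sum_\nu\lambda_\nu x_\nu}\le\sum_\nu\lambda_\nu f_{x_\nu}\quad\text{on }T.\tag{1}$$

## 3. Feasible directions and relative interior points

### 3.1. Local conditions on the cone of feasible directions

Let $u$ be twice continuously differentiable near $T$, and let $t\in T$ satisfy $u(t)=0$. If $u\le0$ on $T$, then expanding $u(t+\alpha l)$ gives, for every $l\in L(t)$,

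$$\nabla u(t)^Tl\le0,\qquad\text{and}\qquad \nabla u(t)^Tl=0\ \Rightarrow\ l^T\nabla^2u(t)\,l\le0.\tag{2}$$

The strict form of (2) implies quadratic decrease.

**Lemma 3.1.** *Suppose that $u(t)=0$ and that for every $l\in L(t)\setminus\{0\}$,*

$$\text{either}\quad\nabla u(t)^Tl<0,\qquad\text{or}\quad\nabla u(t)^Tl=0\ \text{ and }\ l^T\nabla^2u(t)\,l<0.\tag{3}$$

*Then there is $\gamma>0$ such that $u(\tau)\le-\gamma\|\tau-t\|^2$ for all $\tau\in T$ near $t$.*

**Proof.** Otherwise there are points $t+\alpha_ml_m\in T$ with $0<\alpha_m\to0$, $\|l_m\|=1$ and $l_m\to l\in L(t)$, such that

$$-\frac{\alpha_m^2}{m}<u(t+\alpha_ml_m)=\alpha_m\nabla u(t)^Tl_m+\frac{\alpha_m^2}{2}\,l^T\nabla^2u(t)\,l+o(\alpha_m^2).$$

Dividing by $\alpha_m$ gives $\nabla u(t)^Tl\ge0$ in the limit. Discarding the nonpositive term $\alpha_m\nabla u(t)^Tl_m$ and dividing by $\alpha_m^2$ gives $l^T\nabla^2u(t)\,l\ge0$. This contradicts (3). ∎

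### 3.2. Relative interior points of the feasible set

A nonempty convex set $X\subset\mathbb R^n$ has a nonempty relative interior $\operatorname{ri}X$. If $z\in\operatorname{ri}X$ and $x\in X$, then $z=\lambda x+(1-\lambda)x'$ for some $x'\in X$ and $\lambda\in(0,1)$ (Rockafellar (1970), Theorems 6.2 and 6.4).

**Lemma 3.2.** *Let Assumption 2.3 hold and let $z\in\operatorname{ri}X$. Then $T_a(z)=T^*$, and this set is finite. At every $t\in T^*$ the function $u=f_z$ satisfies (3), with the first alternative when $q(t,l)=0$ and the second when $q(t,l)=1$.*

**Proof.** Given $x\in X$, write $z=\lambda x+(1-\lambda)x'$ as above. Since $f_{x'}\le0$ on $T$, inequality (1) gives

$$f_z\le\lambda f_x\le0\quad\text{on }T.\tag{4}$$

So every zero of $f_z$ in $T$ is a zero of $f_x$ for all $x\in X$, and hence $T_a(z)=T^*$.

Let $t\in T^*$ and $l\in L(t)\setminus\{0\}$, and take the point $x\in X$ provided by Definition 2.2. By (4), we may apply (2) to both $f_x$ and $f_z-\lambda f_x$. If $q(t,l)=0$, we get

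$$\nabla f_z(t)^Tl\le\lambda\nabla f_x(t)^Tl<0.$$

If $q(t,l)=1$, both first derivatives vanish and

$$l^T\nabla^2f_z(t)\,l\le\lambda\, l^T\nabla^2f_x(t)\,l<0.$$

Finally, by Lemma 3.1, the compact set $T_a(z)$ consists of isolated points, so it is finite. ∎

## 4. Determination of the immobile indices and their orders

Polyhedral cones are finitely generated. Whenever a point of $T$ carries a label $j$, we fix finitely many nonzero vectors $b_i(j)$, $i=1,\dots,p_j$, and $a_i(j)$, $i\in I(j)$, such that its cone of feasible directions equals $C_j(I(j))$, where

$$C_j(E):=\Big\{\sum_{i=1}^{p_j}\beta_ib_i(j)+\sum_{i\in E}\alpha_ia_i(j):\ \beta_i\in\mathbb R,\ \alpha_i\ge0\Big\},\qquad E\subset I(j).$$

The extremal rays used in [KT] are one such choice.

### 4.1. The CQ-free optimality criterion

Under Assumption 2.3, Lemma 3.2 allows us to write $T^*=\{t_j^*,\ j\in J_*\}$ with $J_*$ finite. Put $I_0(j):=\{i\in I(j):q(t_j^*,a_i(j))=1\}$. Let $Q$ be the set of $x\in\mathbb R^n$ such that, for all $j\in J_*$,

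$$\begin{gathered}f_x(t_j^*)=0,\qquad \nabla f_x(t_j^*)^Ta_i(j)\le0\quad\forall i\in I(j)\setminus I_0(j),\\ \nabla f_x(t_j^*)^Tl=0\ \text{ and }\ l^T\nabla^2f_x(t_j^*)\,l\le0\quad\forall l\in C_j(I_0(j)).\end{gathered}$$

**Theorem 4.1** (Kostyukova and Tchemisova (2014); Theorem 4.3 in [KT]). *Let Assumption 2.3 hold. A point $x^0\in X$ is optimal in (P) if and only if there is a set $S\subset T_a(x^0)\setminus T^*$ with $|S|\le n$ such that $x^0$ minimizes $c$ on $\{x\in Q: f(x,t)\le0\ \forall t\in S\}$.*

This criterion explains why one wants to compute $T^*$ and the sets $I_0(j)$. It is not used to justify the algorithm, and we postpone its proof to Section 4.4.

### 4.2. The algorithm

The input is a point $\bar x\in X$ with a finite active set $T_a(\bar x)=\{\bar t_j,\ j\in\bar J\}$, together with generators of the cones $L(\bar t_j)$. Under Assumption 2.3, such points exist by Lemma 3.2. Put

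$$\tilde I(j):=\{i\in I(j):\nabla f_{\bar x}(\bar t_j)^Ta_i(j)=0\}.$$

**Initialization.** Put $J_*^{(0)}:=\emptyset$.

**Iteration $k+1$, $k\ge0$.** The sets $J_*^{(k)}\subset\bar J$ and $I_0^{(k)}(j)\subset\tilde I(j)$, $j\in J_*^{(k)}$, are given. The *test functions* of this iteration are

$$\begin{aligned}&x\mapsto f_x(\bar t_j),&& j\in\bar J\setminus J_*^{(k)},\\ &x\mapsto\nabla f_x(\bar t_j)^Ta_i(j),&& j\in J_*^{(k)},\ i\in\tilde I(j)\setminus I_0^{(k)}(j).\end{aligned}$$

All of them vanish at $\bar x$. Let $Y^{(k+1)}$ be the set of $x\in\mathbb R^n$ at which every test function is nonpositive and, for all $j\in J_*^{(k)}$,

$$f_x(\bar t_j)=0,\quad\nabla f_x(\bar t_j)^Tb_i(j)=0\ \ (i=1,\dots,p_j),\quad\nabla f_x(\bar t_j)^Ta_i(j)=0\ \ (i\in I_0^{(k)}(j)).\tag{5}$$

Let $X^{(k+1)}$ be the set of $x\in Y^{(k+1)}$ that also satisfy, for all $j\in J_*^{(k)}$,

$$l^T\nabla^2f_x(\bar t_j)\,l\le0\quad\text{for all unit }l\in C_j(I_0^{(k)}(j))\text{ with }l^T\nabla^2f_{\bar x}(\bar t_j)\,l=0.\tag{6}$$

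For each test function, consider the auxiliary problem of minimizing it over $X^{(k+1)}$. If the function is nonnegative on this set, that is, if $\bar x$ is optimal, *accept* it. Otherwise choose a *witness*: a point of $X^{(k+1)}$ at which the function is negative.

If nothing is accepted, stop. Otherwise form the sets with superscript $(k+1)$ as follows, and go to the next iteration.

- For each accepted function of the first kind, add $j$ to $J_*^{(k)}$ and put $I_0^{(k+1)}(j):=\emptyset$.
- For each accepted function of the second kind, add $i$ to $I_0^{(k)}(j)$.

This is the algorithm DIIPS. Its *first-order version* uses $Y^{(k+1)}$ in place of $X^{(k+1)}$.

### 4.3. Justification of the algorithm

**Theorem 4.2 (main theorem).** *Let Assumption 2.3 hold, and let $\bar x\in X$ have a finite active set. Then DIIPS stops after at most $1+|\bar J|+\sum_{j\in\bar J}|\tilde I(j)|$ iterations. If it stops at iteration $k+1$, then*

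$$T^*=\{\bar t_j,\ j\in J_*^{(k)}\},$$

*and for each $j\in J_*^{(k)}$,*

$$q(\bar t_j,a_i(j))=\begin{cases}1,&i\in I_0^{(k)}(j),\\0,&i\in I(j)\setminus I_0^{(k)}(j).\end{cases}$$

*More generally, a nonzero $l\in L(\bar t_j)$ has $q(\bar t_j,l)=1$ if $l\in C_j(I_0^{(k)}(j))$, and $q(\bar t_j,l)=0$ otherwise. The same statements hold for the first-order version.*

**Proof.** The argument applies to both versions. Every iteration but the last accepts a test function, and no function is accepted twice. This gives the bound on the number of iterations.

*Step 1: accepted functions vanish on $X$.* Suppose this is true for the first $k$ iterations, and let $x\in X$. Then $f_x(\bar t_j)=0$ for $j\in J_*^{(k)}$. The induction hypothesis and (2), applied to $f_x$, show that $x$ satisfies (5) and (6) and that all test functions are nonpositive at $x$. Thus $X\subset X^{(k+1)}\subset Y^{(k+1)}$. A function accepted at iteration $k+1$ is therefore both nonnegative and nonpositive on $X$.

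From now on, $k+1$ is the last iteration. Write $J:=J_*^{(k)}$ and $E_j:=I_0^{(k)}(j)$. By Step 1 and Assumption 2.3, each $\bar t_j$ with $j\in J$ is immobile and has order $1$ along every nonzero $l\in C_j(E_j)$. It remains to show that nothing has been missed.

*Step 2: adding up the witnesses.* Let $y_1,\dots,y_r$ be the witnesses of the last iteration ($r=0$ is allowed), and put

$$g:=f_{y_1}+\dots+f_{y_r}+Nf_{\bar x}.$$

The points $y_1,\dots,y_r,\bar x$ lie in $Y^{(k+1)}$, and each test function is negative at one of them. For $i\in I(j)\setminus\tilde I(j)$ we have $\nabla f_{\bar x}(\bar t_j)^Ta_i(j)<0$ by (2). Hence, for a sufficiently large $N>0$,

$$g(\bar t_j)<0\quad(j\in\bar J\setminus J),\tag{7}$$

and, for $j\in J$,

$$g(\bar t_j)=0,\qquad\nabla g(\bar t_j)^Tl=0\ \ (l\in C_j(E_j)),\qquad\nabla g(\bar t_j)^Ta_i(j)<0\ \ (i\in I(j)\setminus E_j).\tag{8}$$

*Step 3: restoring feasibility.* Fix $z\in\operatorname{ri}X$. We claim that, for some $M\ge0$,

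$$g+Mf_z\le0\quad\text{on }T.\tag{9}$$

Since $f_z\le0$, this inequality persists when $M$ increases. Since $T$ is compact, it suffices to obtain it near each $t\in T$, with $M$ depending on $t$.

If $f_z(t)<0$ or $g(t)<0$, this follows from continuity. Otherwise $t\in T_a(z)=T^*\subset T_a(\bar x)$, and (7) forces $t=\bar t_j$ with $j\in J$. By (8), $g(t)=0$ and $\nabla g(t)^T(\tau-t)\le0$ for all $\tau\in T$. Taylor's formula for $g$, and Lemmas 3.1 and 3.2 for $f_z$, give constants $\Gamma,\gamma>0$ such that

$$g(\tau)\le\Gamma\|\tau-t\|^2,\qquad f_z(\tau)\le-\gamma\|\tau-t\|^2$$

for $\tau\in T$ near $t$. So $M=\Gamma/\gamma$ works near $t$, and (9) is proved.

*Step 4: conclusion.* Put $\sigma:=r+N+M$ and $\tilde x:=(y_1+\dots+y_r+N\bar x+Mz)/\sigma$. By (1) and (9),

$$\sigma f_{\tilde x}\le g+Mf_z\le\min\{g,0\}\quad\text{on }T.$$

Hence $\tilde x\in X$. By (7), $f_{\tilde x}(\bar t_j)<0$ for $j\in\bar J\setminus J$. Since $T^*\subset T_a(\bar x)$, we conclude that $T^*=\{\bar t_j,\ j\in J\}$.

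For $j\in J$, the function $\sigma f_{\tilde x}-g$ is nonpositive on $T$ and vanishes at $\bar t_j$. So (2) gives

$$\sigma\nabla f_{\tilde x}(\bar t_j)^Tl\le\nabla g(\bar t_j)^Tl\quad\forall l\in L(\bar t_j).$$

By (8), the right-hand side is negative for $l=a_i(j)$ with $i\notin E_j$, and hence for every $l\in L(\bar t_j)\setminus C_j(E_j)$. Along these directions, $q(\bar t_j,l)=0$. ∎

The justification in [KT] also produces a feasible point with certain properties, called (P1) and (P2) there. By Lemma 3.2 and Theorem 4.2, every relative interior point has them.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $z\in\operatorname{ri}X$. Then $f_z<0$ on $T\setminus T^*$. For each $j\in J_*^{(k)}$ we have $f_z(\bar t_j)=0$ and*

$$\begin{aligned}&\nabla f_z(\bar t_j)^Ta_i(j)<0&&\forall i\in I(j)\setminus I_0^{(k)}(j),\\&\nabla f_z(\bar t_j)^Tl=0,\quad l^T\nabla^2f_z(\bar t_j)\,l<0&&\forall l\in C_j(I_0^{(k)}(j))\setminus\{0\}.\end{aligned}$$

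### 4.4. Proof of the optimality criterion

We use Helly's theorem: a finite family of convex sets in $\mathbb R^n$ has a common point if every subfamily of at most $n+1$ members has one (Rockafellar (1970), Theorem 21.6).

**Proof of Theorem 4.1.** By (2), $X\subset Q$, so the condition is sufficient. Suppose now that no set $S$ satisfies it. We shall find $x\in X$ with $c(x)<c(x^0)$.

Fix $z\in\operatorname{ri}X$. For $w\in\mathbb R^n$, put $\Omega(w):=T^*\cup\{t\in T:f_w(t)<0\}$. Call $w$ *admissible* if $c(w)<c(x^0)$, $f_w\le0$ on $T^*$, and $\Omega(w)$ is open in $T$.

We claim that every $R\subset T$ with $|R|\le n$ lies in $\Omega(w)$ for some admissible $w$. Take $S:=(R\cap T_a(x^0))\setminus T^*$. By our supposition, there is $y\in Q$ with $c(y)<c(x^0)$ and $f_y\le0$ on $S$. For small $\lambda>0$, the point $v:=(1-\lambda)x^0+\lambda y$ satisfies $c(v)<c(x^0)$ and $f_v\le0$ on $R\setminus T^*$. For small $\varepsilon>0$, the point $w:=(1-\varepsilon)v+\varepsilon z$ then satisfies $c(w)<c(x^0)$ and $f_w<0$ on $R\setminus T^*$. Moreover, by (1),

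$$f_w\le u:=(1-\varepsilon)\lambda f_y+\varepsilon f_z\quad\text{on }T.$$

By the definition of $Q$ and Lemma 3.2, $u$ vanishes at each $t_j^*$ and satisfies (3) there. Indeed, the second alternative holds for nonzero $l\in C_j(I_0(j))$, and the first holds on the rest of $L(t_j^*)$. By Lemma 3.1, $f_w$ is nonpositive at $t_j^*$ and negative at all other nearby points of $T$. So $w$ is admissible, and the claim follows.

The open sets $\Omega(w)^n$, with $w$ admissible, thus cover the compact set $T^n$. Let $F$ be a finite set of admissible points that gives a subcover, and put

$$D:=\operatorname{conv}F,\qquad D_t:=\operatorname{conv}\big(\{z\}\cup\{w\in F:t\in\Omega(w)\}\big),\quad t\in T.$$

Only finitely many of these sets are distinct. All the $D_t$ contain $z$, and any $n$ of them share a point of $F$ with $D$. By Helly's theorem, some $x$ belongs to all of these sets. By convexity, $x\in D$ gives $c(x)<c(x^0)$, and $x\in D_t$ gives $f(x,t)\le0$. So $x^0$ is not optimal. ∎

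### 4.5. Remarks

- The family (6) may be infinite, whereas every auxiliary problem of the first-order version has finitely many constraints. If $f(\cdot,t)$ is affine for all $t\in T$, these problems are linear programs.

- The auxiliary problems of both versions are convex, although the proof did not use this. On a convex set where $f_x(t)\equiv0$, the function $\nabla f_x(t)^Tl=\lim_{\alpha\downarrow0}f(x,t+\alpha l)/\alpha$ is convex in $x$ for each $l\in L(t)$. If this function also vanishes on the set, then $l^T\nabla^2f_x(t)\,l=\lim_{\alpha\downarrow0}2f(x,t+\alpha l)/\alpha^2$ is convex there. An accepted test function vanishes on the whole set over which it was tested. By induction, the next set therefore arises from the current one by imposing convex first-order inequalities and then, in DIIPS, convex second-order inequalities.

- The point $z$ is needed only in the proof. The algorithm does not compute it.

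## 5. Example

Let $T=[-1,1]^2$, $t=(\xi,\eta)$, $x\in\mathbb R^3$, and

$$f(x,t)=x_1\xi+x_2\xi^2(\xi-1)+(x_3^2-1)\rho-\rho^2,\qquad\rho=(\xi^2+\eta^2)\big((\xi-1)^2+\eta^2\big).$$

The function $f_0=-\rho-\rho^2$ is nonpositive. It vanishes only at $\bar t_1=(0,0)$ and $\bar t_2=(1,0)$, and its Hessian is negative definite at both points. So Assumption 2.3 holds.

Start from $\bar x=(0,0,1)$, for which $f_{\bar x}=-\rho^2$. Here $L(\bar t_1)=\mathbb R^2$, and $L(\bar t_2)$ is generated by $\pm b=\pm(0,1)$ and $a=(-1,0)$. We have

$$f_x(\bar t_1)=0,\quad f_x(\bar t_2)=x_1,\quad\nabla f_x(\bar t_1)=(x_1,0),\quad\nabla f_x(\bar t_2)=(x_1+x_2,0).$$

The first-order version runs as follows.

1. On $Y^{(1)}=\{x_1\le0\}$, it accepts $f_x(\bar t_1)$ but not $f_x(\bar t_2)$.
2. On $Y^{(2)}=\{x_1=0\}$, it accepts $f_x(\bar t_2)$.
3. On $Y^{(3)}=\{x_1=0,\ x_2\ge0\}$, the only test function is $-x_1-x_2$. It has the witness $y=(0,1,2)$, and the algorithm stops.

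Thus $T^*=\{\bar t_1,\bar t_2\}$. The order is $1$ along every direction at $\bar t_1$ and along $\pm b$ at $\bar t_2$, while $q(\bar t_2,a)=0$. Since $\nabla^2f_{\bar x}(\bar t_1)=0$, the original algorithm would carry a constraint (6) for every unit vector of the plane from the second iteration on.

Here $X=\{x_1=0,\ x_2\ge0,\ |x_3|\le1\}$, so the witness $y$ is infeasible. With $z=(0,1,0)$, $N=1$ and $M=3$, inequality (9) reads $4\xi^2(\xi-1)-5\rho^2\le0$. Step 4 then yields the feasible point $\tilde x=(0,4/5,3/5)$.

## 6. Conclusions

Under Assumption 2.3, the correctness of DIIPS follows from two facts. A relative interior point of the feasible set has a constraint function that decreases at least quadratically near every immobile index. A large multiple of this function absorbs the infeasibility of the witnesses. The argument is the same for linear and convex constraints, and it shows that first-order auxiliary problems suffice. Together with Helly's theorem, the first fact also gives the CQ-free optimality criterion.

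As in [KT], the starting point $\bar x$ is taken as input, and immobility orders greater than one are not covered.

## References

Abrams RA, Kerzner L. 1978. A simplified test for optimality. J. Optim. Theory Appl. 25: 161–170.

Ben-Tal A, Rosinger EE, Ben-Israel A. 1979. A Helly-type theorem and semi-infinite programming. In: Constructive Approaches to Mathematical Models. Academic Press, New York: 127–135.

Bonnans JF, Shapiro A. 2000. Perturbation Analysis of Optimization Problems. Springer, New York.

Borwein JM. 1981. Direct theorems in semi-infinite convex programming. Math. Program. 21: 301–318.

Borwein JM, Wolkowicz H. 1981. Facial reduction for a cone-convex programming problem. J. Austral. Math. Soc. Ser. A 30: 369–380.

Drusvyatskiy D, Wolkowicz H. 2017. The many faces of degeneracy in conic optimization. arXiv:1706.03705.

Hettich R, Kortanek KO. 1993. Semi-infinite programming: theory, methods, and applications. SIAM Rev. 35: 380–429.

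Kostyukova OI, Tchemisova TV. 2012. Implicit optimality criterion for convex SIP problem with box constrained index set. TOP 20(2): 475–502.

Kostyukova OI, Tchemisova TV. 2014. On a constructive approach to optimality conditions for convex SIP problems with polyhedral index sets. Optimization 63(1): 67–91.

Kostyukova OI, Tchemisova TV. 2015. Convex SIP problems with finitely representable compact index sets: immobile indices and the properties of the auxiliary NLP problem. Set-Valued Var. Anal. 23(3): 519–546.

[KT] Kostyukova OI, Tchemisova TV. 2019. Algorithmic determination of immobile indices in convex SIP problems with polyhedral index sets. hdl.handle.net/10773/25231.

Kulahina MV. 2014. The algorithm for determination of immobile indices in convex SIP problems with polyhedral index sets. Problemy Fiziki, Matematiki i Tekhniki 3(20): 65–76.

Lourenço BF, Muramatsu M, Tsuchiya T. 2018. Facial reduction and partial polyhedrality. arXiv:1512.02549.

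Rockafellar RT. 1970. Convex Analysis. Princeton University Press, Princeton.
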